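# On a Short Proof of Balanced Feature Learning in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Huang, Cao and Zou compared a denoiser and a classifier, both two-layer networks with quadratic activation, on data made of a signal patch and a noise patch. Their main theorem says that the denoiser learns signal and noise in the ratio $n\cdot\mathrm{SNR}^2$, whereas the classifier learns only one of the two. We give a short, self-contained proof. Classification follows from one scalar recursion, with no second stage. For the denoiser, one induction controls the trajectory, and a factorization of the gradient leads to an exact stationary point. The diffusion statement needs two corrections, which we justify by counterexamples. First, the stationary point does not exist in one exceptional configuration of width one. Second, it lies "along the trajectory" in the sense that the iterates attain its proportions of signal and noise; they need not reach it.

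## 1 Introduction

A diffusion model is trained to remove Gaussian noise from its input (Ho et al., 2020), so every part of the input matters to its loss. A classifier can fit its labels using only the part that is easiest to learn. Han et al. (2025) made this contrast precise for two-layer networks trained by gradient descent on $n$ samples of signal-plus-noise data.

Their proof follows each network through two stages of training and uses more than thirty intermediate statements. Yet the conclusion depends on a single number, $n\cdot\mathrm{SNR}^2$. This suggests the question:

> *Can the separation be derived directly from the two rates at which signal and noise enter the gradient?*

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. Asymptotic notation refers to $d\to\infty$. Implied constants may depend on those in the hypotheses, but not on $n$, $d$, or the neuron and sample indices. A tilde hides logarithmic factors.

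### 1.1 Our main results

**Theorem 1.1 (Informal; Han et al., 2025, as corrected below).** *Let $\chi=n\cdot\mathrm{SNR}^2$.*

- *For the **diffusion model**, the inner products of the neurons with signal and noise first grow linearly and attain the ratio $\Theta(\chi)$. Outside one exceptional configuration, the loss has an exact stationary point with this ratio.*
- *For **classification**, they first grow exponentially. The loss becomes small with ratio $\omega(1)$ if $\chi$ exceeds a large constant, and with ratio $o(1)$ if $\chi$ is below a small constant.*

The proof uses one concentration lemma and three arguments.

1. For classification, we track the root mean square of the inner products over the neurons. This quantity also determines the margin. We therefore need no weight decomposition, sign invariance, comparison of loss derivatives across samples, or convergence stage.
2. For the diffusion trajectory, we divide each inner product by its own rate. Signal and noise then obey the same estimate at every SNR.
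3. For the stationary point, we reduce to one neuron (two near the exceptional parameter value) and solve the stationarity equations exactly. The original argument matches the orders of magnitude of their terms.

Section 3 states the two corrections precisely and explains what is not claimed.

### 1.2 Related Work

**Feature learning in classification.** Patch models of this kind appear in Allen-Zhu and Li (2023). The two-stage analysis of signal learning and noise memorization was developed by Cao et al. (2022) and Kou et al. (2023). From Han et al. (2025) we keep two ideas: a constant gap between exponential rates separates signal from noise, and it helps to average over neurons.

**Training dynamics of diffusion models.** The model, the theorem, the closed form of the loss and the mechanism of linear growth are due to Han et al. (2025). We know of no other proof of their theorem. Shah et al. (2023) earlier used Gaussian integration by parts on the DDPM loss. Later work treats rank-one denoisers (Bardone et al., 2026), transformers (Li et al., 2026) and softmax networks (Wu and Cao, 2026). Li et al. (2026) also remark that Han et al. (2025) give no convergence guarantee.

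**Stationary points of neural networks.** Splitting a neuron to obtain stationary points of a wider network is a known device (Fukumizu and Amari, 2000; Zhang et al., 2021). We combine it with Brouwer's fixed point theorem and its Poincaré–Miranda form (see Vrahatis, 1989).

## 2 Problem setting

The setting is that of Han et al. (2025).

**Definition 2.1 (Data distribution).** Fix orthogonal vectors $\mu_1,\mu_{-1}\in\mathbb R^d$ of common norm $\|\mu\|$. A sample has a uniform label $y\in\{\pm1\}$ and two patches, $\mathbf x=(\mu_y,\xi)$. The noise $\xi$ is independent of $y$ and is the projection of an $\mathcal N(0,\sigma_\xi^2I)$ vector onto $\{\mu_1,\mu_{-1}\}^\perp$. We draw $n$ independent samples $\mathbf x_i=(\mu_{y_i},\xi_i)$ and put
$$\mathrm{SNR}=\frac{\|\mu\|}{\sigma_\xi\sqrt d},\qquad \chi=n\cdot\mathrm{SNR}^2 .$$

Let $\mathcal X=\{\mu_1,\mu_{-1},\xi_1,\dots,\xi_n\}$. We write $\mathbb E_x$ for the average over the $2n$ training patches, counted with multiplicity, and $p_x$ for the mass of $x\in\mathcal X$.

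**Neural network functions.** The denoiser acts on each patch $z$, and the classifier on a whole sample:
$$\boldsymbol f(W,z)=\frac1{\sqrt m}\sum_{r=1}^m\langle w_r,z\rangle^2w_r,\qquad f(W,\mathbf x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big(\langle w_{j,r},\mu_y\rangle^2+\langle w_{j,r},\xi\rangle^2\big).$$

**Training objectives and algorithm.** Fix a diffusion time, with coefficients $\alpha,\beta>0$. The losses are
$$L_F(W)=\mathbb E_x\mathbb E_{\epsilon\sim\mathcal N(0,I)}\|\boldsymbol f(W,\alpha x+\beta\epsilon)-\epsilon\|^2,\qquad L_S(W)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if(W,\mathbf x_i)}\big).$$
Each is minimized by gradient descent with step size $\eta$, from independent $\mathcal N(0,\sigma_0^2I)$ neurons. The $k$-th iterate is $W^k$, and $s_0=\sigma_0^2d$.

## 3 Main results

We use Condition 3.1 of Han et al. (2025), with its unspecified logarithmic factors written out. Let $\delta\in(0,1)$, let $\iota=\log(d/\delta)$, and let $\Lambda$ be a sufficiently large fixed power of $\iota$.

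**Condition 3.1.**

1. $d\ge\Lambda n^7m^5$ and $n\ge\Lambda$.
2. $\Lambda n^2m\sigma_\xi^{-1}d^{-1}\le\sigma_0\le\Lambda^{-1}\min\{m^{-1/6}d^{-1/6}\sigma_\xi^{1/3}n^{-1/3},\ m^{-1/6}d^{-7/12}\sigma_\xi^{-1/3}n^{1/3},\ d^{-3/4}\sigma_\xi^{-1}n\}$.
3. $\eta\le\Lambda^{-1}\min\{nm\sigma_0\sigma_\xi^{-1}d^{-1/2},\ nm\sigma_\xi^{-2}d^{-1}\}$.
4. $\max\{n^{5/2}m^{7/4}d^{-5/8},\ nm^{1/6}d^{-1}\}\le\sigma_\xi\le\Lambda^{1/4}d^{-1/4}$.
5. $\|\mu\|,\alpha,\beta=\Theta(1)$.

Call $W$ **balanced at scale $\tau$** if, for all $r,j,i$,
$$|\langle w_r,\mu_j\rangle|=\Theta(\tau\min\{1,\chi\}),\qquad|\langle w_r,\xi_i\rangle|=\Theta(\tau\min\{1,\chi^{-1}\}),$$
and inner products of the same type (signal or noise) have the same sign. At any scale this gives properties (1)–(3) in Theorem 3.1 of Han et al. (2025): the signal inner products are comparable, the noise inner products are comparable, and their ratio is $\Theta(\chi)$. Scale $1$ gives the magnitudes stated there.

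**Theorem 3.1 (Diffusion model).** *Assume Condition 3.1 and $m=\Theta(1)$. The following hold with probability at least $1-\delta$.*

*(i) There is $T\ge1$ such that, for $1\le k\le T$ and all $r,j,i$,*
$$\langle w_r^k-w_r^0,\mu_j\rangle=\Theta(k\eta s_0),\qquad\langle w_r^k-w_r^0,\xi_i\rangle=\Theta(k\eta s_0/\chi).$$
*The iterates with $T/2\le k\le T$ are balanced at a scale $\tau=\Omega(1/(1+s_0))$. If $s_0=O(1)$, then $\tau=\Theta(1)$.*

*(ii) There is $W^*$, balanced at scale $1$, with $\nabla L_F(W^*)=0$, provided that*
$$m\ge2,\quad\text{or}\quad\chi=O(1),\quad\text{or}\quad\big|\alpha^2\|\mu\|^2/\beta^2-2\sqrt6\big|=\Omega(1).\tag{$*$}$$
*Its signal inner products are positive if $\chi=\Omega(1)$, and its noise inner products are positive if $\chi=O(1)$.*

**Theorem 3.2 (Classification).** *There are absolute constants $C$ and $\overline C>\underline C>0$ with the following property. Assume Condition 3.1 and $m\ge C\log(n/\delta)$. With probability at least $1-\delta$:*

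- *If $\chi\ge\overline C$, then at some $T=\widetilde\Theta(\eta^{-1}m\|\mu\|^{-2})$ we have $L_S(W^T)\le0.1$ and*
$$\min_j\max_r|\langle w^T_{j,r},\mu_j\rangle|\ge2,\qquad\max_{j,r,i}|\langle w^T_{j,r},\xi_i\rangle|=o(1).$$
- *If $\chi\le\underline C$, then at some $T=\widetilde\Theta(\eta^{-1}nm\sigma_\xi^{-2}d^{-1})$ we have $L_S(W^T)\le0.1$ and*
$$\min_i\max_r|\langle w^T_{y_i,r},\xi_i\rangle|\ge2,\qquad\max_{j,r,y}|\langle w^T_{j,r},\mu_y\rangle|=o(1).$$

**Comparison with the original statements.** Theorem 3.2 contains the original classification theorem. Theorem 3.1 differs from the original in two ways.

First, the original omits $(*)$.

Second, the original describes $W^*$ as lying along the training trajectory, without defining this. Its proof argues that the iterates satisfy certain order relations at some time, and separately that a stationary point satisfies them. Our version of this link is
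$$|\langle w_r^T,x\rangle|=\Theta\big(\tau\,|\langle w_r^*,x\rangle|\big)\qquad\text{for all }r\in[m],\ x\in\mathcal X .$$
We do not claim convergence to $W^*$. Nor do we claim $\tau=\Theta(1)$ when $s_0\to\infty$, although Lemma 4.2 of Han et al. (2025) asserts it. The next result shows that $(*)$ is needed and that both stronger claims are false in general.

**Proposition 3.1 (Counterexamples).** *Let $m=1$. Each of the following holds with probability at least $1-\delta$ for large $d$.*

*(a) Under Condition 3.1, if $\chi\to\infty$ and $\alpha^2\|\mu\|^2/\beta^2\to2\sqrt6$, no stationary point is balanced at scale $1$.*

*(b) Condition 3.1 admits parameters with $\chi\to0$ such that, for all sufficiently small $\eta$, no iterate or limit point of gradient descent is balanced at scale $1$.*

*(c) Condition 3.1 admits parameters with $\chi\to\infty$ for which gradient descent diverges.*

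**Remark 3.1.** Condition 3.1 forces $s_0\to\infty$ when $\chi=\Omega(1)$. We do not decide whether small steps reach scale $1$ in that regime. However, Theorem 3.1 also holds with item 2 replaced by the usual initialization $\sigma_0=\Theta(d^{-1/2})$ (see Appendix A). The trajectory then reaches scale $1$ at every admissible SNR.

## 4 Proof overview

Give each patch the rate $\lambda_x=p_x\|x\|^2$. The rates concentrate around
$$\lambda_{\rm sig}=\frac{\|\mu\|^2}4\quad\text{and}\quad\lambda_{\rm noise}=\frac{\sigma_\xi^2d}{2n},\qquad\text{with}\quad\frac{\lambda_{\rm sig}}{\lambda_{\rm noise}}=\frac\chi2 .$$
Let $\lambda$ be the larger of the two and $\rho\lambda$ the smaller. Patches of the type with rate $\lambda$ are *dominant*. Balance at scale $\tau$ requires $|\langle w_r,x\rangle|=\Theta(\tau\lambda_x/\lambda)$.

Since the patches are nearly orthogonal, a vector $\mathbb E_{x'}[g(x')x']$ has inner product about $\lambda_xg(x)$ with $x$. Both theorems rest on this fact.

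### 4.1 Diffusion model

While the inner products are small, the main part of the negative gradient is a multiple of the mean patch $\bar x=\mathbb E_xx$. Thus $\langle w_r,x\rangle$ grows linearly, at a speed proportional to $\lambda_x$.

For one neuron, stationarity is equivalent to $H(w)=\bar x$ for a map $H$ that is homogeneous of degree three. When the rates are comparable, the global minimizer is a balanced solution. When they are far apart, sign changes on the faces of a box give a balanced solution, unless one explicit coefficient vanishes. That coefficient accounts for the number $2\sqrt6$.

### 4.2 Classification

Define
$$N_j^k(x)=\Big(\frac1m\sum_{r=1}^m\langle w^k_{j,r},x\rangle^2\Big)^{1/2}.$$
Each margin is a signed sum of four squares of this form. One belongs to the correct class and the dominant patch, and it grows geometrically until the margin is large. During that time the other three grow by at most a factor $d^{O(\rho)+o(1)}$. They start polynomially small, so a small constant $\rho$ keeps them negligible.

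## 5 Conclusion

The two rates $\lambda_{\rm sig}$ and $\lambda_{\rm noise}$ explain the separation found by Han et al. (2025). They enter the denoiser's early updates additively, so their ratio appears in the weights. They enter the classifier's updates multiplicatively, so the larger one takes over. Describing the denoiser's long-time limit is a separate problem, as Proposition 3.1 shows.

## Appendix A: Preliminary lemma

**Lemma A.1.** *Under Condition 3.1, with probability at least $1-\delta$, the following hold uniformly over patches and neurons.*

*(a) $\lambda_{\mu_j}=(1+o(1))\lambda_{\rm sig}$ and $\lambda_{\xi_i}=(1+o(1))\lambda_{\rm noise}$. There is $\Delta=O(n\sqrt{\iota/d})=o(1)$ such that every scalar or vector-valued function $g$ on $\mathcal X$ satisfies*
$$\mathbb E_{x'}[g(x')\langle x',x\rangle]=\lambda_x\big(g(x)+e_x\big),\qquad e_{\mu_j}=0,\quad\|e_{\xi_i}\|\le\Delta\max_{i'}\|g(\xi_{i'})\|.\tag{1}$$
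*In particular, $\|\mathbb E_x[g(x)x]\|^2\le2\lambda\max|g|^2$ for scalar $g$.*

*(b) $\lambda=\Omega(1)$, $\lambda s_0=\Omega(1)$ and $\eta\lambda/m=o(1)$. Each initial neuron satisfies*
$$\|w^0\|^2=(1+o(1))s_0,\qquad(\lambda/\lambda_x)\langle w^0,x\rangle=o\big(1/(1+s_0)\big).$$

*(c) If $m\ge C\log(n/\delta)$, then $d^{-1}\le N_j^0(x)\le d^{-1/8}$ and $\Delta=o(N_j^0(\xi_i))$.*

*Proof.* Put $\zeta=\sigma_\xi\sqrt d$. Hoeffding's inequality, Gaussian and chi-square tail bounds, and a union bound give
$$p_{\mu_j}=\tfrac14+O(\sqrt{\iota/n}),\qquad\|\xi_i\|^2=(1+o(1))\zeta^2,\qquad|\langle\xi_i,\xi_{i'}\rangle|=O(\zeta^2\sqrt{\iota/d})\quad(i\ne i'),$$
$$\|w^0\|^2=(1+o(1))s_0,\qquad|\langle w^0,x\rangle|=O(\sqrt\iota\,\sigma_0\|x\|).$$
In case (c) they also give $N_j^0(x)/(\sigma_0\|x\|)\in[\frac12,2]$. Part (a) follows, since each signal is orthogonal to every other element of $\mathcal X$.

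Item 4 of the condition gives $nd^{-1/8}\le\zeta\le(\Lambda d)^{1/4}$. The geometric mean of the first two upper bounds in item 2 gives $\sigma_0\le\Lambda^{-1}d^{-3/8}\le\Lambda^{-1}\zeta/n$. Together with the cubes of those two bounds and the third bound, this yields
$$\max\{\sigma_0,\ \sigma_0s_0\}\le\Lambda^{-1}\min\{\zeta/n,\ nd^{-1/4}/\zeta\}.$$
Since $\|x\|\lambda/\lambda_x=O(\max\{n/\zeta,\zeta,\zeta^2/n\})$, we obtain
$$(1+s_0)\frac{\lambda}{\lambda_x}|\langle w^0,x\rangle|=O\big(\sqrt\iota\,\Lambda^{-1}\max\{1,nd^{-1/4},\zeta d^{-1/4}\}\big)=o(1).$$
Item 3 reads $\eta/m\le\Lambda^{-1}\min\{n\sigma_0/\zeta,\ n/\zeta^2\}$, so $\eta\lambda/m=o(1)$. Clearly $\lambda\ge\lambda_{\rm sig}=\Omega(1)$.

The lower bound in item 2 reads $\sigma_0\zeta\ge\Lambda n^2m/\sqrt d$. It implies $\lambda s_0\ge1$, $\Delta=o(\sigma_0\zeta)$ and $\sigma_0\|x\|=\Omega(d^{-3/4})$. Finally, $\sigma_0\|x\|=O(\Lambda^{-3/4}d^{-1/8})$. ∎

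Suppose item 2 is replaced by $\sigma_0=\Theta(d^{-1/2})$. Then $s_0=\Theta(1)$ and $\sigma_0\max\{n/\zeta,\zeta,\zeta^2/n\}=O(\Lambda^{-1/2})$, so (a) and (b) still hold. Appendix C uses only these two parts, which justifies Remark 3.1.

From now on we work on the event of Lemma A.1.

## Appendix B: Classification

*Proof of Theorem 3.2.* Set
$$c_0=\tfrac14e^{-10},\qquad\gamma_x=\frac{4\eta\lambda_x}m,\qquad\gamma=\frac{4\eta\lambda}m=o(1),\qquad T=\Big\lceil\frac{4\log d}{c_0\gamma}\Big\rceil .$$
Take $\overline C=4000/c_0$ and $\underline C=c_0/1000$, so that $\rho\le c_0/2000$ in both cases of the theorem.

Let $y_x$ be the label of the patch $x$. Let $g_x^k\in(0,1)$ be the mean of $1/(1+e^{y_if(W^k,\mathbf x_i)})$ over the samples containing $x$. Gradient descent reads
$$w_{j,r}^{k+1}=w_{j,r}^k+\frac{4\eta}m\,\mathbb E_x\big[jy_xg_x^k\langle w_{j,r}^k,x\rangle x\big].$$

Call a pair $(j,x)$ *active* if $x$ is dominant and $j=y_x$. Each margin involves exactly one active pair.

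**The recursion.** Suppose that $N_j^k(x)\le\frac12$ for all inactive pairs. If $N$ is the value of the active pair of sample $i$, then
$$|y_if(W^k,\mathbf x_i)-N^2|\le\tfrac12.\tag{2}$$
Hence $g_x^kN_j^k(x)\le1$ for every pair: for an active pair the product is at most $Ne^{1/2-N^2}\le1$.

Take the inner product of the update with $x$, and apply (1) to the vector indexed by $r\in[m]$. The triangle inequality in $\mathbb R^m$ gives
$$\big|N_j^{k+1}(x)-(1+jy_x\gamma_xg_x^k)N_j^k(x)\big|\le\theta\gamma_xN_j^0(x),\qquad\theta:=\frac{\Delta}{\min_{j,i}N_j^0(\xi_i)}=o(1).\tag{3}$$

**Inactive pairs.** Either $j=-y_x$ or $\gamma_x\le2\rho\gamma$. So (3) gives $N^{k+1}\le(1+2\rho\gamma)N^k+2\theta\gamma N^0$. By induction, for $k\le T$,
$$N^k\le\big(1+2(\rho+\theta)\gamma\big)^kN^0\le d^{1/100-1/8}.$$
This is below $\frac12$, so the induction closes and (2)–(3) hold through time $T$. Each individual inner product of an inactive pair is at most $\sqrt m\,N^k\le d^{1/10+1/100-1/8}=o(1)$ in absolute value.

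**Active pairs.** If $N^0\le N^k\le3$, then $g_x^k\ge e^{-10}$ by (2), and (3) gives $N^{k+1}\ge(1+c_0\gamma)N^k$. If $N^k>3$, then (3) gives $N^{k+1}\ge2$. Therefore
$$N^k\ge\min\{2,(1+c_0\gamma)^kN^0\}\qquad(k\le T).$$
Since $(1+c_0\gamma)^T\ge d^2$ and $N^0\ge1/d$, we get $N^T\ge2$. The maximum over neurons is at least $N^T$. By (2), every margin is at least $3.5$, so $L_S(W^T)\le e^{-3.5}<0.1$. ∎

Recursion (3) also gives the initial exponential growth in Theorem 1.1. Until time $T$ or until a margin first exceeds $10$, each step multiplies $N_{y_x}(x)$ by $1+\Theta(\gamma_x)$, for signal and noise alike.

## Appendix C: Diffusion model

### C.1 Derivation of loss function and gradient

Replace $x$ by $(\alpha/\beta)x$, $w_r$ by $\beta^{2/3}m^{-1/6}w_r$, and $\eta$ by $\beta^{4/3}m^{-1/3}\eta$, rescaling $s_0$ and the rates accordingly. This preserves gradient descent and $\chi$. All factors are $\Theta(1)$, so Lemma A.1(a)–(b) and balance are unaffected. The loss becomes
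$$L(W)=\mathbb E_x\mathbb E_\epsilon\Big\|\sum_r\langle w_r,x+\epsilon\rangle^2w_r-\epsilon\Big\|^2 .$$
Write $a_r(x)=\langle w_r,x\rangle$ and $G_{rr'}=\langle w_r,w_{r'}\rangle$. Computing Gaussian moments gives
$$L=d-4\sum_rG_{rr}\mathbb E_xa_r+\mathbb E_x\Phi,$$
$$\Phi=\sum_{r,r'}G_{rr'}\big[(a_r^2+G_{rr})(a_{r'}^2+G_{r'r'})+4G_{rr'}a_ra_{r'}+2G_{rr'}^2\big].$$
By the chain rule,
$$-\nabla_{w_r}L=\mathbb E_x[g_r(x)x]+\sum_{r'}K_{rr'}w_{r'},\qquad g_r=4G_{rr}-\frac{\partial\Phi}{\partial a_r},\tag{4}$$
where the symmetric matrix $K$ collects the derivatives with respect to $G$. If all $|a_r(x)|\le A\le1$ and all $\|w_r\|^2\le S$, inspection of the monomials shows that
$$g_r=4\|w_r\|^2+O\big(S(1+S)A\big),\qquad K_{rr'}=O(A+S^2).\tag{5}$$

### C.2 Trajectory

*Proof of Theorem 3.1(i).* Put $u_r(x)=(\lambda/\lambda_x)a_r(x)$ and $U=c/(1+s_0)$, where $c>0$ is a small constant. Consider the region
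$$\mathcal R=\{W:\ s_0/4\le\|w_r\|^2\le4s_0\ \text{ and }\ |u_r(x)|\le U\ \text{ for all }r,x\}.$$
Since $\lambda$ and $\lambda s_0$ are $\Omega(1)$, we have $U(U+s_0^2)\le c^2+cs_0=O(c\lambda s_0)$. On $\mathcal R$, equations (1), (4) and (5) therefore give, with constants independent of $c$,
$$-\frac\lambda{\lambda_x}\langle\nabla_{w_r}L,x\rangle=\lambda\big(4\|w_r\|^2+O((c+\Delta)s_0)\big)\in\big[\tfrac12\lambda s_0,\ 17\lambda s_0\big],$$
$$\frac U{\lambda s_0}\|\nabla_{w_r}L\|=\frac U{\lambda s_0}\,O\big(s_0\sqrt\lambda+(U+s_0^2)\sqrt{s_0}\big)=O(c\sqrt{s_0}).$$

Let $\tau_k=k\eta\lambda s_0$, and let $T$ be the first $k$ with $\tau_k>U/34$. By Lemma A.1(b), $W^0\in\mathcal R$ and $u_r^0(x)=o(U)$. If $W^0,\dots,W^{k-1}\in\mathcal R$, the first estimate gives
$$\tfrac12\tau_k\le u_r^k(x)-u_r^0(x)\le17\tau_k.\tag{6}$$
If also $k<T$, then $|u_r^k(x)|\le U$, and the second estimate gives $\|w_r^k-w_r^0\|=O(c\sqrt{s_0})$. For small $c$ this means $W^k\in\mathcal R$. Hence (6) holds for all $k\le T$, which is the asserted linear growth.

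For $T/2\le k\le T$, (6) shows that $u_r^k(x)$ is positive and of order $\tau_T$. So $W^k$ is balanced at scale $\tau_T$. Finally, $U/34<\tau_T\le U/34+\eta\lambda s_0$, and this is $\Theta(1)$ when $s_0=O(1)$. ∎

### C.3 Stationary point

We use two classical results.

- **Brouwer's theorem.** A continuous map from a nonempty compact convex subset of $\mathbb R^N$ to itself has a fixed point.
- **The Poincaré–Miranda theorem.** A continuous map $F$ from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if each $F_i$ is nonnegative on one face normal to the $i$-th axis and nonpositive on the opposite face.

*Proof of Theorem 3.1(ii).* Replacing a neuron $w$ by $l$ copies of $l^{-1/3}w$ preserves the network function. The gradient at each copy is $l^{-2/3}$ times the old gradient. It therefore suffices to find a stationary point, balanced at scale $1$, with at most $m$ neurons.

For one neuron $w\ne0$, write $s=\|w\|^2$ and $a(x)=\langle w,x\rangle$. Then
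$$L=d+s\,\mathbb E_x[a^4+6sa^2+3s^2-4a].$$
Define
$$\kappa=\frac{3s^2-\mathbb E_xa^4}{2s},\qquad H(w)=\kappa w+\mathbb E_x[(a^3+3sa)x].$$
Using $2\langle H(w)-\bar x,w\rangle=\mathbb E_x[a^4+6sa^2+3s^2-2a]$, differentiation gives
$$\nabla L=4(sI+2ww^\top)\big(H(w)-\bar x\big).\tag{7}$$
Thus $w$ is stationary exactly when $H(w)=\bar x$. The map $H$ is homogeneous of degree three.

Put $\kappa_0=\frac3{4\lambda^2}-\frac12$. We choose a small constant $c_1>0$, and then a small constant $\rho_0>0$.

**Case 1: comparable rates, $\rho\ge\rho_0$.** This argument applies whenever $\chi=\Theta(1)$. All $\lambda_x$ are $\Theta(1)$. By (1), a small constant multiple of $\bar x$ has $L-d\le-\Omega(1)$. Also $a^4-4a\ge-3$, so $L-d\ge3s^3-3s$ everywhere. Hence $L$ has a global minimizer $w$, with $\Omega(1)\le s\le1$.

Adding a component orthogonal to $w$ and to all patches increases $s$ without changing $a$. Therefore
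$$0\le\partial_sL=2s\kappa+4\langle H(w)-\bar x,w\rangle=2s\kappa,$$
and $0\le\kappa\le3s/2$. Taking the inner product of $H(w)=\bar x$ with $x$ gives
$$\big|a(x)^3+b_xa(x)-1\big|\le\Delta\max_{\mathcal X}|1-a^3-3sa|,\qquad0\le b_x:=3s+\kappa/\lambda_x=O(1).$$
At a patch maximizing $|a|$, this forces $\max|a|\le2$. The right side is then $o(1)$, so every $a(x)$ is positive and $\Theta(1)$.

**Case 2: separated rates, $\rho<\rho_0$ and $|\kappa_0|\ge c_1$.** We look for a multiple of $w=\lambda^{-1}\mathbb E_x[u(x)x]$. For such $w$,
$$H(w)=\mathbb E_x[h(x)x],\qquad h=a^3+3sa+(\kappa/\lambda)u .$$
By homogeneity, it suffices to make $h$ a positive constant.

Fix a dominant patch $x_0$ and set $u(x_0)=1$. Let the other coordinates range over the box
$$|u(x)-1|\le\theta\quad(x\text{ dominant}),\qquad|u(x)|\le M\quad(x\text{ not dominant}).$$
We choose $\theta$ small, then $M$ large, then $\rho_0$ small. Write $e$ for any error of size $O_M(\rho)+o(1)$.

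By (1), $a=u+e$ on dominant patches and $a=e$ on the others. Each type has mass $\frac12$. Hence both $\lambda s=\mathbb E_x[ua]$ and $\mathbb E_xa^4$ equal $\frac12+O(\theta)+e$, and
$$\kappa/\lambda=\kappa_0+O(\theta)+e .$$
Throughout the box, $\kappa/\lambda$ therefore has a fixed sign and modulus at least $c_1/2$. Also $b:=3s+\kappa/\lambda$ lies in $[-0.6,C']$, with $C'$ independent of $M$. In particular, $h(x_0)=1+b+e$ is positive and $\Theta(1)$. Now
$$h(x)-h(x_0)=\begin{cases}(u(x)-1)\big(u(x)^2+u(x)+1+b\big)+e,&x\text{ dominant},\\[2pt](\kappa/\lambda)\,u(x)-h(x_0)+e,&\text{otherwise}.\end{cases}$$
The first expression has opposite signs at $u(x)=1\pm\theta$. The second has opposite signs at $u(x)=\pm M$. The Poincaré–Miranda theorem gives a point of the box where $h\equiv h(x_0)$.

At that point, the second line shows that the non-dominant $u(x)$ have modulus $\Theta(1)$ and the sign of $\kappa_0$. By (1), $a(x)=(\lambda_x/\lambda)(u(x)+o(1))$. Thus $h(x_0)^{-1/3}w$ is stationary and balanced at scale $1$, with positive dominant inner products.

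**Case 3: the exceptional value, $\rho<\rho_0$ and $|\kappa_0|<c_1$.** Here $\lambda$ is close to $\sqrt{3/2}$. The signal is dominant, since otherwise $\lambda=\lambda_{\rm sig}/\rho$ would be large. So $\chi>2/\rho_0$, and the rescaled $\|\mu\|^2$ equals $2\sqrt6+O(c_1)$. For small $c_1$ and $\rho_0$, assumption $(*)$ forces $m\ge2$. We use two neurons.

First consider the limiting patch distribution. In suitable coordinates on the signal plane, it has mass $\frac14$ at each of $(\nu,\pm\nu)$ and mass $\frac12$ at $0$, where $\nu^2=\sqrt6$. For $z=x+\epsilon$ and $l=1,2$,
$$V=\mathbb Ez_l^2=1+\tfrac{\sqrt6}2,\qquad P=\mathbb Ez_l^4=6+3\sqrt6,\qquad Q=\mathbb Ez_1^2z_2^2=4+\sqrt6 .$$
For neurons $v_1,v_2$ in this plane, the loss is a strictly convex quadratic function of the symmetric tensor $v_1^{\otimes3}+v_2^{\otimes3}$. By reflection symmetry, the optimal symmetric tensor has output $(Az_1^2+Bz_2^2,\ 2Bz_1z_2)$. Its loss is
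$$d+P(A^2+B^2)+2QAB+4QB^2-2\nu(A+B),$$
which is minimized at
$$(A,B)=\frac{\nu\,(9+3\sqrt6,\ 1+\sqrt6)}{118+50\sqrt6}\approx\nu\,(0.06798,\ 0.01434).$$
This output is realized by $v_{1,2}^*=(p,\pm q)$, where $2p^3=A$, $2pq^2=B$ and $q>0$. Since $q<p$, all signal inner products are positive.

The map from $(v_1,v_2)$ to the tensor has injective derivative at $v^*$. Indeed, if $\ell_1,\ell_2$ are independent linear forms and $h_1,h_2$ are linear forms with $\ell_1^2h_1+\ell_2^2h_2=0$, divisibility forces $h_1=h_2=0$. So the Hessian $J$ of the loss in the plane is invertible at $v^*$.

The matrix $K^*$ in (4) at $v^*$ is also invertible. By symmetry its eigenvectors are $(1,\pm1)$. By (4), $-K^*$ is the Hessian with respect to a third coordinate of the two neurons. Giving them third coordinates $(pt,pt)$ or $(qt,-qt)$ changes the loss by $O(t^4)$ plus $t^2$ times, respectively,
$$(P+4V)(A^2+B^2)+2QAB+2A\big((A+B)V-\nu\big)\approx0.0089\,\nu^2,$$
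$$4B^2(Q+2V)+2B\big((A+B)V-\nu\big)\approx-0.0145\,\nu^2.$$
Neither vanishes. Define $u^*\ne0$ by $K^*(u^*,u^*)^\top=-4\|v_1^*\|^2(1,1)^\top$.

Return to the actual data. Put $w_r=v_r+\frac1{2n}\sum_iu_{r,i}\xi_i$, with $v_r$ in the signal plane, $\|v-v^*\|\le\theta$ and $|u_{r,i}-u^*|\le|u^*|/2$. By (1), the noise inner products and the noise contributions to $G$ are $O(\rho)$. Thus $\nabla_vL$, $K$ and $g_r(\xi_i)$ differ from their limiting values at $v$ by $e'=O(c_1+\rho)+o(1)$. The limiting value of $g_r(\xi_i)$ is $4\|v_r\|^2$. The map
$$v\mapsto v-J^{-1}\nabla_vL,\qquad(u_{1,i},u_{2,i})^\top\mapsto-K^{-1}\big(g_1(\xi_i),g_2(\xi_i)\big)^\top$$
therefore sends $v$ to $v^*+O(\theta^2+e')$ and each $u_{r,i}$ to $u^*+O(\theta+e')$.

Choose $\theta$ small, and then $c_1$ and $\rho_0$ small. The map preserves its domain, so it has a fixed point by Brouwer's theorem. By (4), this point is stationary. Its signal inner products are positive and $\Theta(1)$, and $\langle w_r,\xi_i\rangle=\lambda_{\xi_i}(u_{r,i}+o(1))$. It is therefore balanced at scale $1$. ∎

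## Appendix D: Counterexamples

This appendix proves Proposition 3.1 and is not used in the proofs of the theorems. We keep the one-neuron notation of Appendix C.3 and put $g=1-a^3-3sa$.

**Proof of (a).** After rescaling, $\lambda^2\to3/2$. Suppose that $w$ is stationary and balanced at scale $1$ along a sequence $d\to\infty$. By (7), $\kappa w=\mathbb E_x[g(x)x]$.

Taking the inner product with $\xi_i$ gives $\kappa a(\xi_i)=(1+o(1))\lambda_{\xi_i}$, so $|\kappa|=\Theta(1)$. The component of $w$ orthogonal to the signals then has squared norm $O(\lambda_{\rm noise})=o(1)$.

Pass to a subsequence on which $a(\mu_{\pm1})\to a_\pm\ne0$. In the limit, $\lambda s=(a_+^2+a_-^2)/4$ and $\mathbb E_xa^4=(a_+^4+a_-^4)/4$. Both $a_\pm$ solve $a^3+ba=1$, where
$$b=3s+\frac\kappa\lambda>-\frac{\mathbb E_xa^4}{2\lambda s}\ge-\frac{a_+^2+a_-^2}2\ge-(a_+^2+a_+a_-+a_-^2).$$
Subtracting the two equations forces $a_+=a_-$. Then $3s^2=a_+^4/2=\mathbb E_xa^4$, so $\kappa\to0$, a contradiction. ∎

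**Proof of (b).** Fix $\delta$ and take
$$\alpha=\beta=\|\mu\|=1,\qquad n=\lceil d^{0.01}\rceil,\qquad\sigma_\xi=d^{-1/3},\qquad\sigma_0=d^{-0.49}.$$
Condition 3.1 holds for small $\eta$. We have $s_0=d^{0.02}$ and $\lambda=\Theta(1/\chi)=\omega(s_0^2)$.

Let a dot denote the derivative along the vector field $-\nabla L/(4s)$. Then
$$\dot w=\mathbb E_x[g(x)x]-\kappa'w,\qquad\kappa'=\frac{\mathbb E_x[a^4+12sa^2+9s^2-4a]}{2s},\qquad\dot s=-3\,\mathbb E_x[a^4+6sa^2+3s^2-2a].$$
For a small constant $c'>0$, let $\mathcal Q$ be the compact set on which, for all $i,j$,
$$s\le5s_0,\qquad0\le(1+s)a(\xi_i)\le\tfrac32,\qquad a(\mu_j)\ge0,\qquad a(\mu_j)\ge c'(s_0/4-s)/s_0^2 .$$
Splitting according to whether $s\ge s_0/8$, every point of $\mathcal Q$ satisfies
$$\max_i|a(\xi_i)|=O(1/s_0)=o(1)\qquad\text{or}\qquad\min_ja(\mu_j)\ge\frac{c'}{8s_0}=\omega(\chi).\tag{8}$$
The same split and $a(\mu_j)^2\le s$ give $s\ge(c'/(8s_0))^2$. Moreover, $a^4\le4a$ on the noise patches. Hence, with absolute constants,
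$$-\frac3{2s}\le\kappa'\le O(s_0),\qquad|\dot s|=O(s_0^2).$$

The field points strictly inward at each defining constraint of $\mathcal Q$.

- At $s=5s_0$ we have $\dot s<0$.
- By (1), $\dot a(\xi_i)=\lambda_{\xi_i}(g(\xi_i)+o(1))$, while $a(\xi_i)\dot s=o(\lambda)$. At the lower noise constraint, $g=1$. At the upper one, $g=1-(a^3-3a)-\frac92\le-\frac32$.
- At either signal constraint, $0\le a(\mu_j)\le c'/(4s_0)$, so $\dot a(\mu_j)\ge\frac15-O(c')$. The right side of the constraint changes at speed $O(c')$.

By compactness, sufficiently small gradient steps preserve $\mathcal Q$. For small $\eta$, the iterate $W^{T-1}$ of Appendix C.2 lies in $\mathcal R$ and has positive inner products, so it lies in $\mathcal Q$. All earlier iterates lie in $\mathcal R$ and satisfy the first alternative in (8). Thus every iterate and limit point satisfies (8), which excludes balance at scale $1$. ∎

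**Proof of (c).** Fix $\delta$ and any constant $\|\mu\|$, and take
$$\alpha=\beta=1,\qquad n=\lceil d^{0.01}\rceil,\qquad\sigma_\xi=d^{-0.55},\qquad\sigma_0=d^{-0.4},\qquad\eta=d^{-0.35}.$$
Condition 3.1 holds, $\chi\to\infty$, and $\eta s_0^2=d^{0.05}$. The choice $\|\mu\|^2=2\sqrt6$ also shows that the situation in (a) is admissible.

For $s\ge2$,
$$\langle w,\nabla L\rangle=6s\,\mathbb E_x[a^4+6sa^2+3s^2-2a]\ge12s^3 .$$
If also $\eta s^2\ge1$, then $\|w-\eta\nabla L\|\ge11\|w\|$. Both conditions hold at initialization and persist, so $\|w^k\|\to\infty$. ∎
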